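# Limits of semi-definite optimization for measured relative entropies under PPT measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** When all measurements are allowed, the measured relative entropy can be computed to error $\varepsilon$ by a semi-definite program whose size grows as $\sqrt{\ln(1/\varepsilon)}$, and the measured Rényi relative entropies of rational order $\alpha\neq1$ have exact programs. We show that neither fact extends to measurements with a positive partial transpose (PPT), although these are defined by semi-definite constraints. We fix any order $\alpha\in(0,\infty)$, and consider states with a bounded likelihood ratio and programs in which the states enter only the objective function, affinely. Size $O(d\,\varepsilon^{-1/2})$ suffices in dimension $d$, and we prove that this exponent is optimal: for every $\delta>0$ and all small $\varepsilon$, size $\varepsilon^{-1/2+\delta}$ is necessary in some dimension $d\le\varepsilon^{-\delta}$. On a $26\times4$ system there is no exact program of any size. For rational $\alpha$, computing the quantity is NP-hard when $\varepsilon$ is given in binary, and the strong exponential time hypothesis excludes a running time of $\varepsilon^{-1/2+\delta}$ times a polynomial in the input length. The lower bounds hold for every class of measurements between LOCC and PPT.

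## 1 Introduction

### 1.1 Background

The measured relative entropy of two quantum states is the largest classical relative entropy that a measurement can extract from them. Huang and Wilde [HW24] combined the variational formulas of [BFT17] with the semi-definite representations of [FS17, FSP19] to compute it. For $d$-dimensional states, their program reaches error $\varepsilon$ with $O(\sqrt{\ln(1/\varepsilon)})$ linear matrix inequalities of order $2d$. For a fixed rational Rényi order $\alpha\ne1$, a constant number of such inequalities gives the exact value. They treated channels as well, and later developed first-order algorithms [HW25].

If the states are shared by two distant parties, the relevant measurements use local operations and classical communication (LOCC). Restricted measurements give rise to data-hiding norms [MWW09], entanglement measures [Pia09], and error exponents in hypothesis testing [BHLP20]. Because LOCC is difficult to describe, it is commonly relaxed to the class of PPT measurements. The PPT-measured trace distance is a semi-definite program, and so is the PPT-measured max-relative entropy [RSB24]. For finite orders, Rippchen, Sreekumar, and Berta [RSB24] obtained variational upper bounds and showed that these are not always tight. The first direction for further work proposed in [HW24] is to combine its programs with this theory.

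Optimization over separable operators is known to be hard, both computationally [Gur03] and for semi-definite programs [HNW19, Faw21]. Those results say nothing about PPT operators, which are described by two linear matrix inequalities. One might therefore expect the results of [HW24] to carry over to PPT measurements.

### 1.2 Summary of results

We determine how far they carry over. Fix an order $\alpha\in(0,\infty)$, where $\alpha=1$ means the relative entropy, and a constant $\kappa>1$. We consider states with $\kappa^{-1}\sigma\le\rho\le\kappa\sigma$. As in [HW24], a program has a feasible set independent of the states and an objective function affine in them, and for $\alpha\ne1$ it computes the quasi-entropy. Its size is the sum of the orders of its linear matrix inequalities.

A simple discretization computes the PPT-measured quantity with size $O(d\,\varepsilon^{-1/2})$ (Proposition 1). Our main result is that no choice of auxiliary variables and constraints improves this exponent. For every $\delta>0$ and all sufficiently small $\varepsilon$, there is a dimension $d\le\varepsilon^{-\delta}$ in which size $\varepsilon^{-1/2+\delta}$ is required (Theorem 6). Thus a size bound of the form $\operatorname{poly}(d)\,\varepsilon^{-c}$ holds if and only if $c\ge1/2$. This statement uses no complexity-theoretic assumption.

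Exact programs fail already in a fixed dimension. On a $26\times4$ system, the necessary size tends to infinity as $\varepsilon\to0$ (Theorem 4). In particular, the PPT-measured fidelity has no exact semi-definite representation.

For rational $\alpha$, the obstruction extends to arbitrary algorithms. The problem is NP-hard when $\varepsilon$ is written in binary, and the strong exponential time hypothesis rules out any exponent below $1/2$ in the running time (Theorem 7). All three theorems hold for every class between LOCC and PPT.

The source of the difficulty is that each outcome of a measurement has a likelihood ratio. To certify that a measurement is optimal, one must verify a semi-definite condition for every possible value of this ratio. At accuracy $\varepsilon$, about $\varepsilon^{-1/2}$ values can be told apart. We construct states for which the conditions at these values test the different assignments of a constraint satisfaction problem.

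Several ingredients come from earlier work. Encoding an assignment in the digits of one real number underlies the hardness of quadratic programming with one negative eigenvalue [PV91, Mat96]. The relation between PPT states and sums of squares appears in [DPS04, BK18]. Theorem 4 is a reduction to Fawzi's theorem on separable states [Faw21]. The rank estimate in Appendix A adapts the method of Lee, Raghavendra, and Steurer [LRS15], and an analogue for linear programs is in [KSZ20]. We include its proof because we need a sharp exponent, which is not supplied by the statements in [LRS15] or by the recent exponential bounds of [PP26]. The main new steps are the construction of the states (Proposition 2) and an encoding of digits that loses nothing in the exponent (Proposition 5).

### 1.3 Organization of the paper

Section 2 collects preliminaries. Section 3 defines the quantities and programs and proves the upper bound. Section 4 constructs the states used in all of the lower bounds. Section 5 treats exact programs, and Section 6 treats approximate programs and general algorithms. Section 7 lists open questions.

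## 2 Notation and Preliminaries

Hilbert spaces are finite-dimensional. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. Constants may depend on $\alpha$ and $\kappa$ throughout.

### 2.1 PPT and decomposable operators

Let $\Gamma$ denote transposition of Bob's system $B$ in a fixed basis. An operator $\Lambda$ on $AB$ is *PPT* if $\Lambda\ge0$ and $\Lambda^\Gamma\ge0$. A measurement is PPT if all its elements are, and every LOCC measurement has this property.

An operator is *decomposable* if it equals $W_1+W_2^\Gamma$ with $W_1,W_2\ge0$. By conic duality, a Hermitian operator $W$ is decomposable if and only if $\operatorname{Tr}[\Lambda W]\ge0$ for all PPT $\Lambda$.

For an operator $M$ on Alice's system $A$ and $s\in\mathbb R$, we abbreviate
$$|M-s|^2:=(M-sI)^\dagger(M-sI)\otimes I_B .$$

### 2.2 Spectrahedra

A *spectrahedron of size $R$* is a nonempty set $\mathcal S=\{z:\mathcal L(z)\ge0\}$, where $\mathcal L$ is an affine map from a finite-dimensional real affine space to the Hermitian $R\times R$ matrices. Several inequalities are combined by a direct sum, and linear equations are free. An affine image of a spectrahedron is a *projected spectrahedron*.

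We use the following standard fact [GPT13]. If an affine function $G$ is nonnegative on $\mathcal S$, then there is a matrix $B\ge0$ of order $R+1$ such that
$$G(z)=\operatorname{Tr}[(\mathcal L(z)\oplus1)B]\qquad\text{for all }z\in\mathcal S.\tag{1}$$
To see this, restrict $z$ to the affine hull of $\mathcal S$, and restrict $\mathcal L$ to its support at a relative interior point. The inequality is then strictly feasible, and semi-definite duality applies. It follows from (1) that the affine functions nonnegative on a projected spectrahedron again form a projected spectrahedron.

## 3 PPT-measured Rényi relative entropy of states

### 3.1 Definition and basic properties

**Definition 1** ([Pia09, RSB24]). For a class $\mathsf M$ of measurements with finitely many outcomes, let
$$D^{\mathsf M}_\alpha(\rho\|\sigma):=\sup_{(\Lambda_x)_x\in\mathsf M}D_\alpha(p\|q),\qquad p_x=\operatorname{Tr}[\Lambda_x\rho],\quad q_x=\operatorname{Tr}[\Lambda_x\sigma].$$
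Here $D_\alpha(p\|q)=\frac1{\alpha-1}\ln\sum_xp_x^\alpha q_x^{1-\alpha}$ for $\alpha\neq1$, and $D_1(p\|q)=\sum_xp_x\ln(p_x/q_x)$.

Let $\mathbb D_\kappa$ be the set of pairs of states on $AB$ with $\kappa^{-1}\sigma\le\rho\le\kappa\sigma$. Define
$$g(r):=\frac{r^\alpha-\alpha r+\alpha-1}{\alpha(\alpha-1)},\qquad \Phi^{\mathsf M}(\rho\|\sigma):=\sup_{(\Lambda_x)_x\in\mathsf M}\sum_xq_x\,g(p_x/q_x),$$
with $g(r)=r\ln r-r+1$ when $\alpha=1$. Then $\Phi^{\mathsf M}=D_1^{\mathsf M}$ for $\alpha=1$, and otherwise
$$\Phi^{\mathsf M}=\frac{e^{(\alpha-1)D_\alpha^{\mathsf M}}-1}{\alpha(\alpha-1)}.$$
This is an affine function of the quasi-entropy computed in [HW24]. On $\mathbb D_\kappa$ we have $0\le D_\alpha^{\mathsf M}\le\ln\kappa$, so additive errors in $\Phi^{\mathsf M}$ and $D^{\mathsf M}_\alpha$ agree up to constant factors.

### 3.2 A variational formula

The function $g$ is strictly convex. On the interval $J:=g'([\kappa^{-1},\kappa])$, which has $0$ in its interior, its Legendre transform is
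$$h(s)=\frac{(1+(\alpha-1)s)^{\alpha/(\alpha-1)}-1}{\alpha},$$
with $h(s)=e^s-1$ when $\alpha=1$. For $r\in[\kappa^{-1},\kappa]$ we have $g(r)=\max_{s\in J}\{sr-h(s)\}$, and the unique maximizer is $s=g'(r)$. Hence, on $\mathbb D_\kappa$,
$$\Phi^{\mathsf M}(\rho\|\sigma)=\sup_{(\Lambda_x)_x\in\mathsf M,\ s_x\in J}\ \sum_x\operatorname{Tr}\big[\Lambda_x\big(s_x\rho-h(s_x)\sigma\big)\big].\tag{2}$$
We call $s_x$ the *label* of outcome $x$.

### 3.3 Optimizing the PPT-measured Rényi relative entropy

**Definition 2.** Fix the dimensions $d_A,d_B$. A *formulation of size $R$* consists of a spectrahedron $\mathcal S$ of size $R$ and a function $o(z;\rho,\sigma)$ that is affine in $z$ and affine in $(\rho,\sigma)$. Its value is
$$\operatorname{val}(\rho,\sigma):=\sup_{z\in\mathcal S}o(z;\rho,\sigma).$$
It is *$\varepsilon$-accurate* if
$$\Phi^{\rm LOCC}-\varepsilon\le\operatorname{val}\le\Phi^{\rm PPT}+\varepsilon\qquad\text{on }\mathbb D_\kappa.$$

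The programs of [HW24] are formulations in this sense, after an affine rescaling of the objective. Minimization programs in which the states enter the constant terms of the constraints affinely are covered by passing to the dual, provided there is no duality gap.

The accuracy requirement is deliberately weak. It is met by any formulation that approximates $\Phi^{\mathsf M}$ to error $\varepsilon$ for some class with ${\rm LOCC}\subseteq\mathsf M\subseteq{\rm PPT}$.

**Proposition 1.** *For $\varepsilon\in(0,1)$, there is a formulation of size $O(d_Ad_B\,\varepsilon^{-1/2})$ whose value is within $\varepsilon$ of $\Phi^{\rm PPT}$ on $\mathbb D_\kappa$.*

**Proof.** Since $g''$ is bounded on $[\kappa^{-1},\kappa]$, the maximum of its tangent lines at $m=O(\varepsilon^{-1/2})$ equally spaced points is within $\varepsilon$ of $g$ there. Let $s_1,\dots,s_m$ be their slopes, and consider
$$\max\Big\{\sum_{j=1}^m\operatorname{Tr}[\Lambda_j(s_j\rho-h(s_j)\sigma)]\ :\ \Lambda_j\ge0,\ \Lambda_j^\Gamma\ge0,\ \sum_j\Lambda_j=I\Big\}.$$
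By (2), the value is at most $\Phi^{\rm PPT}$. Conversely, take any PPT measurement, give each outcome the best of the $m$ labels, and merge outcomes with equal labels. This loses at most $\sum_xq_x\varepsilon=\varepsilon$. ∎

## 4 Construction of hard pairs of states

### 4.1 Embedding a one-parameter family of constraints

In this section we construct states whose measured relative entropy tests whether an operator $|M-s|^2+F$ is decomposable for all real $s$ at once. It is essential that the constants do not depend on $M$, $F$, or the accuracy.

**Proposition 2.** *There are constants $v,c,c'>0$ with the following property. Let $d=d_Ad_B$, and let $M$ act on $A$ with $\|M\|\le1$. There is an affine map $F\mapsto(\rho_F,\sigma_F)\in\mathbb D_\kappa$, from the Hermitian operators on $AB$ with $F=F^\Gamma$ and $\|F\|\le1$ to pairs of states on a $(2d_A+2)\times2d_B$ system, such that:*

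1. *If $|M-s|^2+F$ is decomposable for all $s\in\mathbb R$, then $\Phi^{\rm PPT}(\rho_F\|\sigma_F)\le v$.*
2. *For every product vector $\psi$ of norm at most one and every $s\in[-1,1]$,*
$$\Phi^{\rm LOCC}(\rho_F\|\sigma_F)\ge v-\frac cd\,\langle\psi|\big(F+3|M-s|^2\big)|\psi\rangle .$$
3. *Both $\kappa\sigma_F-\rho_F$ and $\kappa\rho_F-\sigma_F$ are at least $(c'/d)I$.*

**Proof.** Write $h(s)=s+s^2/2+\sum_{n\ge3}h_ns^n$. Choose $\bar s>0$ below the radius of convergence such that
$$\sum_{n\ge3}|h_n|\binom n2\bar s^{\,n-2}\le\frac14.\tag{3}$$
Decreasing $\kappa$ only strengthens the claim, so we assume that $J\subseteq[-\bar s,\bar s]$.

*Step 1: two equally good measurements on two qubits.* Give each party an additional qubit. With $X,Y,Z$ the Pauli matrices and indices taken modulo four, put
$$U_0=-U_2=Z\otimes Z,\qquad U_1=-U_3=X\otimes X,\qquad E_j=\tfrac12(I+U_j).$$
For Hermitian operators $T_0,\dots,T_3$ on $AB$ with $T_0+T_2=T_1+T_3$, define
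$$\mathcal G(T):=\frac14\Big[(T_0+T_2)\otimes I+\sum_jT_j\otimes U_j\Big].$$
Direct calculation gives, for every $j$ and every $\Lambda$,
$$\operatorname{Tr}[(\Lambda\otimes E_j)\,\mathcal G(T)]=\operatorname{Tr}[\Lambda T_j],\tag{4}$$
$$4\,\mathcal G(T)=T_j\otimes(I+U_j)+\sum_\pm\big(T_{j\pm1}-\tfrac12T_j\big)\otimes(I-U_j+U_{j\pm1}).\tag{5}$$

For small $\zeta>0$, let
$$(r_0,r_1,r_2,r_3)=(1,\,1-\zeta,\,1+3\zeta,\,1+2\zeta),\qquad b_j(s):=g(r_j)-sr_j+h(s).$$
Each $b_j$ is nonnegative on $J$ and vanishes only at $s_j:=g'(r_j)$. No three points of the graph of $g$ are collinear, so $b_1,b_2,b_3$ form a basis of $\operatorname{span}\{1,s,h\}$.

The chords of this graph over $[r_0,r_2]$ and $[r_1,r_3]$ cross. Thus there are unique weights $q_j>0$ with $q_0=1$ and
$$q_0b_0+q_2b_2=q_1b_1+q_3b_3.$$
As $\zeta\to0$, the weights tend to those for a parabola, namely $(1,\frac12,\frac12,1)$. The two-qubit operators $\bar\sigma:=\mathcal G((q_j)_j)$ and $\bar\rho:=\mathcal G((q_jr_j)_j)$ therefore both tend to
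$$\tfrac18(3I+Z\otimes Z-X\otimes X)>0.$$
Fix $\zeta$ so small that all $r_j$ lie in $(\kappa^{-1},\kappa)$ and $\kappa^{-1}\bar\sigma<\bar\rho<\kappa\bar\sigma$.

*Step 2: perturbing one outcome.* Newton's interpolation formula, written with divided differences, is
$$(s-x)\,h[x,y,s]\,(s-y)=\big(x\,h[x,y]-h(x)\big)-s\,h[x,y]+h(s).\tag{6}$$
Each of the three terms on the right, and also $h[x,y,s]$, is a real power series symmetric in $x$ and $y$. For $0<\eta\le\bar s$, substitute
$$x^iy^j\longmapsto(\eta M^\dagger)^i(\eta M)^j\otimes I_B.$$
This is the hereditary functional calculus of [Agl82], and it maps real symmetric series to Hermitian operators. Let $H(s)$ be the image of $h[x,y,s]$. The second divided difference of $s^n$ is a sum of $\binom n2$ monomials of degree $n-2$. Hence (3) gives $\frac14I\le H(s)\le\frac34I$ on $J$.

Define
$$T_0(s):=(s-\eta M)^\dagger H(s)(s-\eta M)+\frac{\eta^2}4F .$$
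For $s\in J$ we then have
$$\frac{\eta^2}4\big(|M-s/\eta|^2+F\big)\le T_0(s)\le\frac{\eta^2}4\big(3|M-s/\eta|^2+F\big).\tag{7}$$
By (6), $T_0(s)$ is a linear combination of $1,s,h(s)$ with Hermitian, $\Gamma$-invariant coefficients. These differ from the coefficients of $b_0(s)I$ by $O(\eta)$ in operator norm, uniformly in $d$, $M$, and $F$.

Consequently there are unique Hermitian, $\Gamma$-invariant operators $S_1,S_2,S_3$, affine in $F$, such that the operators $T_j(s):=b_j(s)S_j$ satisfy $T_0(s)+T_2(s)=T_1(s)+T_3(s)$. Moreover, $\|S_j-q_jI\|=O(\eta)$. Write
$$\mathcal G(T(s))=\hat W-s\hat\rho+h(s)\hat\sigma.$$
The operators $\hat\rho$ and $\hat\sigma$ are within $O(\eta)$ of $I\otimes\bar\rho$ and $I\otimes\bar\sigma$.

We now fix $\eta$ small enough that the following hold:

- $[-\eta,\eta]\subseteq J$, and $0\le S_j\le2q_jI$ for $j=1,2,3$.
- Both $\kappa\hat\sigma-\hat\rho$ and $\kappa\hat\rho-\hat\sigma$ are at least a positive constant times $I$.
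- For each $s\in J$ there is an index $j$ with $T_{j\pm1}(s)\ge\frac12T_j(s)$ for both signs.

For the last condition, choose $j$ to minimize $q_jb_j(s)$. Then $q_{j\pm1}b_{j\pm1}(s)-\frac12q_jb_j(s)$ is at least half the second smallest of the four numbers $q_ib_i(s)$. That number is bounded away from zero on $J$, because the $b_i$ have distinct zeros. An error of $O(\eta)$ therefore preserves the inequality.

*Step 3: normalization.* Let $\pi_1=\frac23$ and $\pi_3=\frac13$, so that $\pi_1r_1+\pi_3r_3=1$. Fix $\beta>0$ with $2\beta q_j<\pi_j$ for $j=1,3$. Enlarge Alice's space by two orthonormal vectors $e_1,e_3$, and set
$$W(s):=\frac\beta d\,\mathcal G(T(s))\ \oplus\sum_{j=1,3}\Big(\pi_j-\frac\beta d\operatorname{Tr}S_j\Big)b_j(s)\,|e_j\rangle\!\langle e_j|\otimes\frac{I}{2d_B}.$$
Define $\rho_F$ and $\sigma_F$ by $W(s)=W_0-s\rho_F+h(s)\sigma_F$. With $v:=\pi_1g(r_1)+\pi_3g(r_3)$, we have
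$$\operatorname{Tr}W(s)=\pi_1b_1(s)+\pi_3b_3(s)=v-s+h(s).$$
So $\rho_F$ and $\sigma_F$ have trace one. Claim 3 holds on each direct summand, and it implies that $(\rho_F,\sigma_F)\in\mathbb D_\kappa$. For this pair, the objective in (2) equals
$$v-\sum_x\operatorname{Tr}[\Lambda_xW(s_x)].\tag{8}$$

*Step 4: proof of claim 1.* Fix $s\in J$. The operator $T_0(s)$ is decomposable by (7) and the hypothesis, and the other three are positive semi-definite. Apply (5) with the index $j$ from Step 2. The first term is decomposable, since $I+U_j$ is positive semi-definite and $\Gamma$-invariant.

In each remaining term, the first tensor factor is positive semi-definite and $\Gamma$-invariant. The second factor equals $\frac12(\Pi+\Pi^\Gamma)$ with
$$\Pi=(I-U_j)(I+U_{j\pm1})\ge0,$$
because $U_jU_{j\pm1}$ is a multiple of $Y\otimes Y$ and changes sign under $\Gamma$. Thus $W(s)$ is decomposable, and (8) is at most $v$ for every PPT measurement.

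*Step 5: proof of claim 2.* Write $\psi=\psi_A\otimes\psi_B$, with both factors of norm at most one. Alice first tests for $e_1$ and $e_3$. If she finds $e_j$, the label is $s_j$.

Otherwise, the parties perform the binary measurements whose first elements are $|\psi_A\rangle\!\langle\psi_A|$ and $|\psi_B\rangle\!\langle\psi_B|$, and they exchange the results. If both obtain the first outcome, they measure $Z$ on their qubits, which implements $\{E_0,E_2\}$. If not, they measure $X$, which implements $\{E_1,E_3\}$. Outcome $E_0$ receives the label $\eta s$, and outcome $E_j$ receives $s_j$ for $j\neq0$.

This is an LOCC measurement. By (4) and $b_j(s_j)=0$, its value in (8) is $v-\frac\beta d\langle\psi|T_0(\eta s)|\psi\rangle$. Claim 2 follows from (7), with $c=\beta\eta^2/4$. ∎

### 4.2 From formulations to positive semi-definite factorizations

Let $V$ be a finite-dimensional normed space of real functions on a set $\Omega$. Let $\mathcal B$ be its closed unit ball, and let $\mathcal B_+$ consist of the nonnegative functions in $\mathcal B$.

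**Definition 3.** Let $\Omega'\subseteq\Omega$, $K\ge2$, and $\nu,\xi\in(0,1]$. An *encoding* of $V$ with these parameters consists of:

- an operator $M$ on $A$ with $\|M\|\le1$;
- a decomposable operator $P=P^\Gamma$ on $AB$ with $\|P\|\le\frac12$;
- a linear map $f\mapsto\hat f$ into the Hermitian, $\Gamma$-invariant operators, with $\|\hat f\|\le1$ on $\mathcal B$.

Writing $\mathcal E(s):=|M-s|^2+P$, we require two properties.

**(S)** For every PPT state $\Lambda$, every $s\in\mathbb R$, and every $f\in\mathcal B_+$,
$$\operatorname{Tr}[\Lambda\hat f]\ge-K\sqrt{\operatorname{Tr}[\Lambda\mathcal E(s)]}.$$

**(C)** For every $a\in\Omega'$, there are a product vector $\psi_a$ of norm at most one and a number $s_a\in[-1,1]$ such that
$$\langle\psi_a|\hat f|\psi_a\rangle=\nu f(a)\ \text{ for all }f\in V,\qquad\langle\psi_a|\mathcal E(s_a)|\psi_a\rangle\le(\nu\xi/K)^2.$$

**Proposition 3.** *Given an encoding, put $\lambda:=c\,\nu^2\xi/(K^2d_Ad_B)$. There is an affine map $f\mapsto(\rho_f,\sigma_f)\in\mathbb D_\kappa$ from $\mathcal B$ to pairs of states on a $(2d_A+2)\times2d_B$ system such that*
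$$\Phi^{\rm PPT}(\rho_f\|\sigma_f)\le v\qquad(f\in\mathcal B_+),\tag{9}$$
$$\Phi^{\rm LOCC}(\rho_f\|\sigma_f)\ge v-\lambda\,(f(a)+4\xi)\qquad(f\in\mathcal B,\ a\in\Omega').\tag{10}$$
*If this system has a $\lambda\xi$-accurate formulation of size $R$, then there are positive semi-definite matrices $A_a,B_f$ of order $R+1$ with*
$$|\operatorname{Tr}[A_aB_f]-f(a)|\le7\xi\qquad(a\in\Omega',\ f\in\mathcal B_+).\tag{11}$$

**Proof.** Let $\gamma=\nu\xi/K^2\le\frac14$. Apply Proposition 2 to $F=P+\gamma(\hat f+\nu\xi I)$, which has norm at most one.

Let $f\in\mathcal B_+$, let $\Lambda$ be a PPT state, and put $t=\sqrt{\operatorname{Tr}[\Lambda\mathcal E(s)]}$. By (S),
$$\operatorname{Tr}[\Lambda(|M-s|^2+F)]\ge t^2-\gamma Kt+\gamma^2K^2\ge0.$$
This proves (9). Next, (C) and $\langle\psi_a|P|\psi_a\rangle\ge0$ give
$$\langle\psi_a|\big(F+3|M-s_a|^2\big)|\psi_a\rangle\le\gamma\nu f(a)+\gamma\nu\xi+3(\nu\xi/K)^2=\gamma\nu(f(a)+4\xi),$$
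which proves (10).

Given the formulation, define
$$G(z,f):=\lambda^{-1}\big(v+\lambda\xi-o(z;\rho_f,\sigma_f)\big).$$
This function is affine in each argument. By (9), it is nonnegative on $\mathcal S\times\mathcal B_+$. By (10), we have $\inf_{z\in\mathcal S}G(z,f)\le f(a)+6\xi$ for all $f\in\mathcal B$.

Since $\mathcal B$ is compact and convex, Sion's minimax theorem [Sio58] gives one point $z_a\in\mathcal S$ with $G(z_a,f)\le f(a)+7\xi$ for all $f\in\mathcal B$. Applying this to $-f$, and using $0\in\mathcal B_+$, we also get
$$G(z_a,f)=2G(z_a,0)-G(z_a,-f)\ge f(a)-7\xi.$$
Now take $A_a=\mathcal L(z_a)\oplus1$, and obtain $B_f$ by applying (1) to $G(\cdot,f)$. ∎

## 5 Exact semi-definite programs

Fawzi proved that the separable states on $\mathbb C^4\otimes\mathbb C^2$ do not form a projected spectrahedron [Faw21]. In this section we transfer that theorem to PPT measurements. The label of an outcome supplies one coordinate of the Bloch sphere, and Bob's system supplies the other.

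**Theorem 4.** *Let $\alpha\in(0,\infty)$, $\kappa>1$, $d_A\ge26$, and $d_B\ge4$. The least size of an $\varepsilon$-accurate formulation tends to infinity as $\varepsilon\to0$. In particular, if ${\rm LOCC}\subseteq\mathsf M\subseteq{\rm PPT}$, then $\Phi^{\mathsf M}$ has no exact formulation on $\mathbb D_\kappa$, and its epigraph over $\mathbb D_\kappa$ is not a projected spectrahedron.*

**Proof.** Local embeddings preserve $\Phi^{\rm LOCC}$ and $\Phi^{\rm PPT}$, so it suffices to treat a $26\times4$ system.

Let $\Omega$ consist of the triples $a=(x,y_1,y_2)$, where $x\in\mathbb C^4$ is a unit vector and $y_1,y_2\in\mathbb R$. Let $V$ consist of the functions
$$f(a)=\frac{\langle x|\,C_0+y_1C_1+y_2C_2+(y_1^2+y_2^2)C_3\,|x\rangle}{1+y_1^2+y_2^2},$$
where the $C_i$ are Hermitian, with norm $\sum_i\|C_i\|$. These are exactly the expectation values of Hermitian operators on $\mathbb C^4\otimes\mathbb C^2$ in the normalization of the vector $x\otimes(1,y_1+iy_2)$. The cone $V_+$ of nonnegative functions is therefore dual to the separable cone. By Fawzi's theorem and Section 2.2, $V_+$ is not a projected spectrahedron.

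*An encoding.* Fix a finite set $\Omega'\subset\Omega$ and $\xi\in(0,1]$. Take
$$A=\mathbb C^4\otimes\mathbb C^3,\qquad B=\mathbb C^2,\qquad M=I\otimes(|0\rangle\!\langle1|+|1\rangle\!\langle2|),\qquad P=0.$$
With $e_{ij}=\frac12(|i\rangle\!\langle j|+|j\rangle\!\langle i|)$ and a parameter $t\in(0,1]$, set
$$\hat f=\big(t^2C_0\otimes e_{00}+t\,C_1\otimes e_{01}+C_3\otimes e_{11}\big)\otimes e_{00}+t^2C_2\otimes e_{00}\otimes e_{01}+t^2C_3\otimes e_{00}\otimes e_{11}.$$
The two terms containing $C_3$ have orthogonal supports, so $\|\hat f\|\le1$ on $\mathcal B$.

To check (S), let $f\in\mathcal B_+$, and let $\Xi=(|0\rangle+s|1\rangle)\langle0|$ act on $\mathbb C^3$. Put $y_1=s/t$. Then $\Xi^\dagger\hat f\,\Xi$ is the tensor product of $t^2e_{00}$ on $\mathbb C^3$ with
$$(C_0+y_1C_1+y_1^2C_3)\otimes e_{00}+C_2\otimes e_{01}+C_3\otimes e_{11}.\tag{12}$$
The matrix polynomial $(C_0+y_1C_1+y_1^2C_3)+y_2C_2+y_2^2C_3$ is positive semi-definite for every real $y_2$. By the matrix Fejér–Riesz theorem [RR71], it equals $(G_0+y_2G_1)^\dagger(G_0+y_2G_1)$ for some matrices $G_0,G_1$. Thus (12) equals $\frac12(G+G^\Gamma)$ with
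$$G=\sum_{i,j}G_i^\dagger G_j\otimes|i\rangle\!\langle j|\ge0.$$
It follows that $\operatorname{Tr}[\Lambda\,\Xi^\dagger\hat f\,\Xi]\ge0$ for every PPT state $\Lambda$.

Now $\Xi=(e_{00}+e_{11})-|1\rangle\!\langle0|(M-s)$, and $\hat f$ is unchanged by compression with $e_{00}+e_{11}$ on $\mathbb C^3$. Put $\Delta=\sqrt{\operatorname{Tr}[\Lambda|M-s|^2]}$. The Cauchy–Schwarz inequality gives $\operatorname{Tr}[\Lambda\hat f]\ge-2\Delta-\Delta^2$. Since also $\operatorname{Tr}[\Lambda\hat f]\ge-1$, property (S) holds with $K=3$.

For (C), take $\nu=t^2/3$, $s_a=ty_1$, and
$$\psi_a=\frac{x\otimes(1,s_a,s_a^2)\otimes(1,y_2)}{\sqrt{3(1+y_1^2+y_2^2)}}.$$
Then $\langle\psi_a|\hat f|\psi_a\rangle=\nu f(a)$ and $\langle\psi_a|\mathcal E(s_a)|\psi_a\rangle\le(ty_1)^6$. For small enough $t$, every $a\in\Omega'$ satisfies $|s_a|\le1$ and $(ty_1)^6\le(\nu\xi/3)^2$, and $\psi_a$ has norm at most one.

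*Passing to the limit.* Suppose that formulations of size at most $R$ are $\varepsilon$-accurate for arbitrarily small $\varepsilon$. Proposition 3 then gives (11) for every finite $\Omega'$ and every $\xi\in(0,1]$.

We rescale the factors to make them bounded (compare [BDP15]). Restrict them to the support of $\sum_aA_a$. Choose a matrix of largest determinant in the convex hull of the $A_a$. Transform it to the identity by a congruence, and apply the dual congruence to the $B_f$. First-order optimality of the determinant gives $\operatorname{Tr}A_a\le R+1$. Since $|f|\le1$ on $\Omega$, (11) gives $\operatorname{Tr}B_f\le8$.

After padding with zeros, all factors lie in fixed compact sets. By Tychonoff's theorem, there are $A_a,B_f\ge0$ of order $R+1$ with $\operatorname{Tr}[A_aB_f]=f(a)$ for all $a\in\Omega$ and $f\in\mathcal B_+$. Hence
$$V_+=\{f\in V:\ \text{there is }B\ge0\text{ with }f(a)=\operatorname{Tr}[A_aB]\text{ for all }a\in\Omega\}.$$
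The equations define a linear subspace of pairs $(f,B)$. So $V_+$ is a projected spectrahedron, which is a contradiction.

Finally, suppose the epigraph of $\Phi^{\mathsf M}$ were a projected spectrahedron. By Section 2.2, its affine minorants would form one too. By (2), maximizing over them would give an exact formulation. ∎

## 6 Approximate semi-definite programs and general algorithms

### 6.1 Encoding an assignment in a likelihood ratio

Let $n\ge2$ and $k,w\ge1$ be integers, and let $\Omega=\{0,\dots,n-1\}^k$, with coordinate functions $X_1,\dots,X_k$. Call a real function on $\Omega$ a *junta* if it depends on at most $w$ coordinates. Let $V$ be the span of the juntas, with norm
$$|f|_*:=\min\Big\{\sum_i\max|f_i|\ :\ f=\sum_if_i,\ \text{each }f_i\text{ a junta}\Big\}.$$
We have $\max|f|\le|f|_*$, with equality for juntas. Also $N:=\dim V\le(kn)^w$.

The next proposition encodes all $n^k$ points of $\Omega$ in a system of dimension about $N^2$. Its constant $K$ is essentially $n^k$, which leads to the exponent $1/2$.

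**Proposition 5.** *For every $\xi\in(0,1]$, this space $V$ has an encoding with $\Omega'=\Omega$ and*
$$K=42k(20n)^k\sqrt{6N},\qquad\nu=\frac1{4N^2},\qquad d_A=\ell N,\qquad d_B=N,$$
*where $\ell=\lceil\log_4(K/(\nu\xi))\rceil$. The corresponding states in Proposition 3 have total dimension at most $8\ell N^2$, and, for a constant $c''>0$,*
$$\lambda=\frac{c''\,\xi}{k^2\,\ell\,N^7\,(20n)^{2k}}.\tag{13}$$

**Proof.** Give $V$ the inner product of the uniform probability distribution on $\Omega$, and fix a real orthonormal basis. With $V_{\mathbb C}$ its complexification, let $A=\mathbb C^\ell\otimes V_{\mathbb C}$ and $B=V_{\mathbb C}$.

We regard $V\otimes V$ as a space of functions on $\Omega\times\Omega$. Let $\tau$ be the orthogonal projection onto those that vanish on the diagonal. Put
$$L:=\sum_{i=1}^k(4n)^{-i}X_i,\qquad\text{so that}\quad|L|_*\le\tfrac14 .$$
Writing $\mathbf 1$ for the constant function, define
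$$M=\sum_{i=0}^{\ell-2}|i\rangle\!\langle i+1|\otimes I,\qquad\Pi=|0\rangle\!\langle0|\otimes\tau,\qquad\chi=\big(|1\rangle\otimes\mathbf 1-|0\rangle\otimes L\big)\otimes\mathbf 1,$$
$$P=\frac1{6N}\Big(\frac{\Pi+\Pi^\Gamma}2+|\chi\rangle\!\langle\chi|\Big),\qquad\hat f=|0\rangle\!\langle0|\otimes\frac{|f\rangle\!\langle\mathbf 1|+|\mathbf 1\rangle\!\langle f|}2\otimes|\mathbf 1\rangle\!\langle\mathbf 1|.$$
The operators $P$ and $\hat f$ are real and $\Gamma$-invariant, and $P$ is decomposable. Since $\|\Pi^\Gamma\|\le\|\Pi\|_2\le N$ and $\langle\chi|\chi\rangle\le2$, we have $\|P\|\le\frac12$. Also $\|\hat f\|\le|f|_*$.

*Step 1: property (C).* Let $v_a\in V$ represent evaluation at $a$. Its squared length is independent of $a$, because $V$ is invariant under cyclic shifts of each digit. Averaging over $a$ shows that it equals $N$. Take
$$s_a=L(a),\qquad\psi_a=\frac1{2N}\sum_{i=0}^{\ell-1}s_a^i\,|i\rangle\otimes v_a\otimes v_a .$$
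This is a real product vector of norm less than one. It is annihilated by $\Pi$ and orthogonal to $\chi$, so $\langle\psi_a|P|\psi_a\rangle=0$. The vector $(M-s_a)\psi_a$ has norm at most $4^{-\ell}\le\nu\xi/K$. Finally, $\langle\psi_a|\hat f|\psi_a\rangle=\nu f(a)$.

*Step 2: setup for (S).* If $|s|>2$, then $|M-s|^2\ge I$ and (S) is trivial. Assume $|s|\le2$. Replacing $\Lambda$ by the entrywise real part of $\frac12(\Lambda+\Lambda^\Gamma)$ changes neither side of (S). So we may assume that the state $\Lambda$ is real and $\Gamma$-invariant.

Put $\Delta:=\sqrt{6N\operatorname{Tr}[\Lambda\mathcal E(s)]}$. Each of $\operatorname{Tr}[\Lambda\Pi]$, $\langle\chi|\Lambda|\chi\rangle$, and $\operatorname{Tr}[\Lambda|M-s|^2]$ is at most $\Delta^2$. On $V\otimes V$ define the positive semi-definite form
$$\langle\varphi,\varphi'\rangle_\Lambda:=(\langle0|\otimes\langle\varphi|)\,\Lambda\,(|0\rangle\otimes|\varphi'\rangle),$$
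with seminorm $\|\cdot\|_\Lambda$. It has three properties:
$$\langle p\otimes q,\,p'\otimes q'\rangle_\Lambda=\langle p\otimes q',\,p'\otimes q\rangle_\Lambda,\tag{14}$$
$$\|\varphi\|_\Lambda\le\Delta\max|\varphi|\quad\text{if }\varphi\text{ vanishes on the diagonal},\tag{15}$$
$$\|(L-s)\otimes\mathbf 1\|_\Lambda\le2\Delta.\tag{16}$$
The first is $\Gamma$-invariance. The second follows from the bound on $\operatorname{Tr}[\Lambda\Pi]$. The third follows from the other two bounds and the identity
$$|0\rangle\otimes(L-s)\otimes\mathbf 1=(M-s)^\dagger(|0\rangle\otimes\mathbf 1\otimes\mathbf 1)-\chi.$$

*Step 3: a product rule.* Define a seminorm on $V$ by
$$[p]:=\|p\otimes\mathbf 1\|_\Lambda+8\Delta|p|_*.$$
We claim that if $r=\sum_ip_iq_i$ as functions on $\Omega$, with $r,p_i,q_i\in V$, then
$$\|r\otimes\mathbf 1\|_\Lambda\le\sum_i\,[p_i]\,|q_i|_*.\tag{17}$$

Fix $p\in V$, and let $m$ be the maximum of $\|p\otimes q\|_\Lambda$ over $\pm1$-valued juntas $q$. Every junta bounded by one is a convex combination of these. Hence $\|p\otimes q'\|_\Lambda\le m|q'|_*$ for all $q'\in V$. For a maximizer $q$,
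$$\begin{aligned}
m^2&\le\langle p\otimes q,\,q\otimes p\rangle_\Lambda+2\Delta|p|_*m\\
&=\langle p\otimes p,\,q\otimes q\rangle_\Lambda+2\Delta|p|_*m\\
&\le\langle p\otimes p,\,\mathbf 1\otimes\mathbf 1\rangle_\Lambda+4\Delta|p|_*m\\
&=\langle p\otimes\mathbf 1,\,\mathbf 1\otimes p\rangle_\Lambda+4\Delta|p|_*m\\
&\le\|p\otimes\mathbf 1\|_\Lambda^2+6\Delta|p|_*m .
\end{aligned}$$
The equalities are (14). The inequalities use Cauchy–Schwarz and (15), applied in turn to $p\otimes q-q\otimes p$, to $q\otimes q-\mathbf 1\otimes\mathbf 1$, and to $\mathbf 1\otimes p-p\otimes\mathbf 1$. Since $\|p\otimes\mathbf 1\|_\Lambda\le m$, we conclude that
$$m\le\|p\otimes\mathbf 1\|_\Lambda+6\Delta|p|_*.$$

The function $r\otimes\mathbf 1-\sum_ip_i\otimes q_i$ vanishes on the diagonal and is bounded by $2\sum_i|p_i|_*|q_i|_*$. One more application of (15) gives (17).

*Step 4: reading the digits.* Let $L_i=\sum_{j>i}(4n)^{i-j}X_j$. Then $L_0=L$, $|L_i|_*\le\frac14$, and $4nL_{i-1}=X_i+L_i$. We construct digits $a_1,\dots,a_k$ and functions $p_i$ that differ from $L_i$ by constants. Start with $p_0=L-s$. By (16) and $|s|\le2$, we have $[p_0]\le20\Delta$.

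Given $p_{i-1}$, write $4n\,p_{i-1}=X_i-t+L_i$ with $t\in\mathbb R$. Let $a_i$ be an element of $\{0,\dots,n-1\}$ nearest to $t$, and put
$$u=X_i-a_i,\qquad p_i=4n\,p_{i-1}-u.$$
Let $q=1/(X_i-t)$ where $X_i\ne a_i$, and $q=0$ elsewhere. The choice of $a_i$ gives $|u|\le2|X_i-t|$. Thus the juntas $q$ and $qu$ are both bounded by $2$. We also have the identity
$$u=(4n\,p_{i-1})\cdot(qu)-(qu)\cdot L_i.$$
Apply (17) to this identity and to $qu=u\cdot q$. This gives
$$[u]\le8n[p_{i-1}]+\tfrac14[qu]+8(n-1)\Delta,\qquad[qu]\le2[u]+16\Delta .$$
It follows that $[u]\le16n([p_{i-1}]+\Delta)$, and hence $[p_i]+\Delta\le20n([p_{i-1}]+\Delta)$. By induction,
$$[X_i-a_i]\le21(20n)^k\Delta\qquad(1\le i\le k).\tag{18}$$

*Step 5: property (S).* Let $f\in\mathcal B_+$, and take a decomposition into juntas that attains $|f|_*$. In each junta, replace the coordinates one at a time by those of $a$. The change at step $i$ vanishes where $X_i=a_i$, and it is zero if the junta does not involve coordinate $i$. Dividing it by $X_i-a_i$, with value zero where $X_i=a_i$, gives a junta of at most twice the original norm. Therefore
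$$f-f(a)=\sum_{i=1}^k(X_i-a_i)\,q_i\qquad\text{with }|q_i|_*\le2.$$
By (17) and (18), $\|(f-f(a))\otimes\mathbf 1\|_\Lambda\le42k(20n)^k\Delta$. Since $f(a)\ge0$ and $\|\mathbf 1\otimes\mathbf 1\|_\Lambda\le1$,
$$\operatorname{Tr}[\Lambda\hat f]=\langle f\otimes\mathbf 1,\,\mathbf 1\otimes\mathbf 1\rangle_\Lambda\ge-42k(20n)^k\Delta.$$
This is (S). Substituting the parameters into Proposition 3 gives (13). ∎

### 6.2 Lower bound on the size of a semi-definite program

**Theorem 6.** *Let $\alpha\in(0,\infty)$, $\kappa>1$, and $\delta\in(0,\frac12)$. For every sufficiently small $\varepsilon>0$, there are dimensions with $d_Ad_B\le\varepsilon^{-\delta}$ in which every $\varepsilon$-accurate formulation has size at least $\varepsilon^{-1/2+\delta}$.*

**Proof.** Choose an integer $u$, and then an odd integer $k\ge3$, so large that $E:=2k+14u+1$ satisfies
$$\frac{4u+1}E<\delta,\qquad\frac{k-k/u-1}{E}>\frac12-\delta .$$
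Set $w=2u$, and let $\xi$ be the constant from Lemma 8 in Appendix A. Keep these parameters fixed, and let $n=\lfloor\varepsilon^{-1/E}\rfloor$.

In Proposition 5 we have $N=O(n^{2u})$ and $\ell=O(\ln n)$. For small $\varepsilon$, the states therefore have dimension at most $n^{4u+1}\le\varepsilon^{-\delta}$. By (13), we also have $\lambda\xi\ge n^{-E}\ge\varepsilon$.

An $\varepsilon$-accurate formulation of size $R$ thus yields a factorization (11) of order $R+1$. For small $\varepsilon$, Lemma 8 gives
$$R\ge n^{k-k/u-1}\ge\varepsilon^{-1/2+\delta}.\qquad∎$$

Since $\delta$ is arbitrary, no polynomial dependence on the dimension can compensate for an exponent below $1/2$.

### 6.3 Lower bound on running time

The strong exponential time hypothesis [IP01] states that for every $\theta<1$ there is a $w$ such that $w$-SAT on $t$ variables cannot be decided in time $O(2^{\theta t})$.

**Theorem 7.** *Fix a rational $\alpha>0$, a number $\kappa>1$, and a class with ${\rm LOCC}\subseteq\mathsf M\subseteq{\rm PPT}$. Consider the problem of computing $D^{\mathsf M}_\alpha(\rho\|\sigma)$ to additive error $\varepsilon$, given $(\rho,\sigma)\in\mathbb D_\kappa$ with rational entries and $\varepsilon$ in binary.*

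1. *This problem is NP-hard.*
2. *Under the strong exponential time hypothesis, for no $\delta\in(0,\frac12)$ can it be solved in time $\varepsilon^{-1/2+\delta}$ times a polynomial in the input length.*

**Proof.** Fix integers $w$ and $b$. Take a $w$-SAT formula with $t$ variables and $m$ distinct clauses. Group the variables into $k=\lceil t/b\rceil$ digits in base $n=2^b$. Let $\operatorname{viol}(a)$ be the number of clauses violated by $a$, and put
$$f(a)=\frac{\operatorname{viol}(a)-\frac12}{m+1},\qquad\xi=\frac1{16(m+1)} .$$
Then $f\in\mathcal B$. Apply Propositions 5 and 3. If the formula is unsatisfiable, (9) gives $\Phi^{\mathsf M}(\rho_f\|\sigma_f)\le v$. If it is satisfiable, (10) gives $\Phi^{\mathsf M}(\rho_f\|\sigma_f)\ge v+4\lambda\xi$.

The states have dimension polynomial in $t$. By (13) and $20<2^5$, the two cases are distinguished by computing $D_\alpha^{\mathsf M}$ to an error $\varepsilon$ with
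$$\varepsilon^{-1}\le\operatorname{poly}(t)\,2^{2(1+5/b)t}.\tag{19}$$

We check that the reduction takes polynomial time. As a basis of $V$, use the Walsh characters that involve at most $w$ digits. A product of two characters is a character. A tensor therefore vanishes on the diagonal exactly when its coefficients sum to zero over each set of pairs with a common product. This determines $\tau$ explicitly, and the coefficients of $L$ and $f$ are explicit as well.

The constants $\zeta,\eta,\beta$ in Proposition 2 can be taken rational, and its power series converge geometrically. Thus $v$ and the entries of the states can be computed to polynomially many bits in polynomial time. Round the states to rational Hermitian matrices of trace one at this precision. The pair remains in $\mathbb D_\kappa$ by claim 3 of Proposition 2. The gap is preserved because (2) shows that $\Phi^{\mathsf M}$ is Lipschitz in trace norm on $\mathbb D_\kappa$.

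Taking $w=3$ and $b=1$ proves the first claim. For the second, choose $b$ so that $(1-2\delta)(1+5/b)<1$. This choice does not depend on $w$. By (19), the assumed algorithm would decide $w$-SAT for every $w$ in time $\operatorname{poly}(t)\,2^{(1-2\delta)(1+5/b)t}$, contradicting the hypothesis. ∎

## 7 Conclusion

Restricting to PPT measurements changes the cost of computing measured relative entropies. For states with a bounded likelihood ratio, and up to polynomial factors in the dimension, the optimal exponent of $1/\varepsilon$ in the size of a formulation is $1/2$. For unrestricted measurements, the programs of [HW24] have exponent zero. The exact programs at rational orders also have no PPT counterpart once the local dimensions are at least $26$ and $4$.

Three questions remain. First, the dimension in Theorem 6 grows slowly with $1/\varepsilon$. In a fixed dimension we have proved only that the size is unbounded, and the rate is open. Second, we have not determined the smallest system without an exact program. Third, the measurement in Proposition 2 uses communication in both directions, so our lower bounds do not cover local or one-way LOCC measurements.

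## Appendix A: Factorizations of nonnegative sums of juntas

We use the notation of Section 6.1. The proof follows the scheme of [LRS15]: replace one factor by the square of a low-degree matrix polynomial, and then restrict to a random set of variables. We obtain the required exponent by using sets that are almost determined by any half of their elements.

**Lemma 8.** *Let $k\ge3$ be odd, let $u\ge1$, and put $w=2u$ and $m=k^u$. There are $\xi\in(0,1]$ and $c_1>0$, depending only on $k$ and $u$, with the following property. If positive semi-definite matrices of order $R$ satisfy $|\operatorname{Tr}[A_aB_f]-f(a)|\le7\xi$ for all $a\in\Omega$ and $f\in\mathcal B_+$, then*
$$R\,(\ln2R)^m\ge c_1\,n^{k-k/u}.$$

**Proof.** All expectations are uniform. Since $m$ is odd, the function
$$\phi(y)=m^{-2}\Big(\Big(\sum_{i=1}^my_i\Big)^2-1\Big)$$
takes values in $[0,1]$ on $\{\pm1\}^m$. Grigoriev proved that, for odd $m\geq3$, it is not a sum of squares of polynomials of degree less than $m/2$ on this cube ([Gri01]; see [LRS15, Theorem 1.12]). Such sums form a closed convex cone. By separation, there are $\mu:\{\pm1\}^m\to[-1,1]$ and $c_0\in(0,\frac14]$ with
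$$\mathbb E[\mu\phi]=-4c_0,\qquad\mathbb E[\mu|p|^2]\ge0\quad\text{whenever }\deg p<m/2.\tag{20}$$
Set $\xi=2c_0/7$.

*The test functions.* Introduce a variable $z_{T,b}\in\{\pm1\}$ for each $T\in\{1,\dots,k\}^u$ and $b\in\{0,\dots,n-1\}^u$. For $a\in\Omega$, let $S_a$ be the set of the $m$ indices $(T,a_T)$, where $a_T$ lists the coordinates of $a$ named by $T$. Put $f_z(a)=\phi(z_{S_a})$.

Expanding the square writes $m^2f_z$ as the constant $m-1$ plus $m^2-m$ juntas with values $\pm1$. So $f_z\in\mathcal B_+$. Writing $B_z=B_{f_z}$, we have, for every $a$,
$$\operatorname{Tr}[A_aB_z]\le2,\qquad\mathbb E_z\big[\mu(z_{S_a})\operatorname{Tr}[A_aB_z]\big]\le-2c_0 .$$

*Normalization.* Restricting to the support of $\mathbb E_aA_a$ and applying a congruence, we may assume that $\mathbb E_aA_a=I$. Then $\operatorname{Tr}B_z\le2$. By Markov's inequality, the set $\mathcal A=\{a:\operatorname{Tr}A_a\le2R\}$ contains at least half of $\Omega$. Define
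$$H_z:=-\mathbb E_a\big[1_{\mathcal A}(a)\,\mu(z_{S_a})\,A_a\big].$$
The entries of $H_z$ have degree at most $m$ in $z$. Moreover, $\|H_z\|\le1$ and $\mathbb E_z\operatorname{Tr}[H_zB_z]\ge c_0$. It follows that, with probability at least $c_0/4$, the largest eigenvalue of $H_z$ is at least $c_0/4$.

*A low-degree square.* For every integer $t\ge1$, summing over eigenvalues gives
$$\mathbb E_z\operatorname{Tr}\Big[\Big(H_z-\frac{c_0}8I\Big)(I+H_z)^{2t}\Big]\ge\frac{c_0^2}{32}\Big(1+\frac{c_0}4\Big)^{2t}-2R\Big(1+\frac{c_0}8\Big)^{2t}.$$
The right side is positive for some $t=O(\ln2R)$. Let $Q_z$ be $(I+H_z)^t$, multiplied by a constant so that $\mathbb E_z\operatorname{Tr}Q_z^2=1$. Then $Q_z$ has degree at most $mt$, and
$$\frac{c_0}8\le\mathbb E_z\operatorname{Tr}[H_zQ_z^2]=-\mathbb E_a\Big[1_{\mathcal A}(a)\,\mathbb E_z\big[\mu(z_{S_a})\,\|A_a^{1/2}Q_z\|_2^2\big]\Big].\tag{21}$$

*Restriction.* Expand $Q_z=\sum_U\hat Q_U\prod_{i\in U}z_i$. Let $Q^a_z$ be the sum of the terms with $|U\cap S_a|>m/2$, and define $x_a,y_a\ge0$ by
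$$x_a^2=\mathbb E_z\|A_a^{1/2}Q_z\|_2^2,\qquad y_a^2=\mathbb E_z\|A_a^{1/2}Q^a_z\|_2^2 .$$
Parseval's identity gives $y_a\le x_a$.

When the variables outside $S_a$ are fixed, $Q_z-Q_z^a$ has degree less than $m/2$. By (20),
$$\mathbb E_z\big[\mu(z_{S_a})\,\|A_a^{1/2}(Q_z-Q^a_z)\|_2^2\big]\ge0.$$
The inner expectation in (21) is therefore at least $-2x_ay_a-y_a^2\ge-3x_ay_a$. We also have
$$\mathbb E_ax_a^2=1,\qquad\mathbb E_a[1_{\mathcal A}(a)\,y_a^2]\le2R\,p_*,\qquad p_*:=\max_{|U|\le mt}\Pr_a\big[|U\cap S_a|>m/2\big].$$
By Cauchy–Schwarz, (21) implies that
$$c_0/8\le3\sqrt{2R\,p_*}.\tag{22}$$

It remains to bound $p_*$. A set $U$ of size at most $mt$ has at most $(mt)^m$ subsets of size $(m+1)/2$. Such a subset can lie in some $S_a$ only if its tuples $T$ are distinct. In that case, the set $C$ of coordinates occurring in these tuples satisfies $|C|^u>k^u/2$, so
$$|C|\ge2^{-1/u}k\ge k-k/u.$$
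Containment in $S_a$ determines $a$ on $C$. Hence $p_*\le(mt)^m\,n^{-(k-k/u)}$. Substituting this and $t=O(\ln2R)$ into (22) proves the lemma. ∎
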